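# The Regularization Path of HSIC with Continuous Sensitive Attributes: Exact Limits of the Demographic-Parity Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation is often made fair to a continuous sensitive attribute by penalizing the Hilbert–Schmidt independence criterion (HSIC). HSIC bounds the conditional fairness criteria only up to a spectral tail, and that tail depends on the representation that training selects. We ask how large it is at the minimizer. For binary classification with kernel heads and unrestricted encoders that see the attribute, we compute the limit of the demographic-parity gap as the penalty weight grows. For the Gaussian kernel, outside one rigid exceptional case, the gap converges to the largest value compatible with optimal fair accuracy and vanishing HSIC. This value is explicit. It is positive whenever the best fair rule must split a tie, and it can exceed the unpenalized gap by any factor. For Laplace and half-integer Matérn kernels we obtain a second exact formula, which vanishes when the ties lie on smooth curves. The Gaussian limit persists for empirical minimizers with polynomially growing penalty weights. We also show that, at a fixed acceptance rate other than $1/2$, the biased minibatch penalty is minimized by a decision that is a function of the sensitive attribute alone.

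## 1. Introduction

A representation $Z$ of an input $X$ is fair with respect to a sensitive attribute $S$ when $Z\perp S$. For continuous $S$, violations are measured by averaging a conditional discrepancy over $S$. Generalized demographic parity (GDP; Jiang et al., 2022) averages the deviation of the conditional mean prediction. The expected integral probability metric (EIPM; Kong et al., 2025) averages a distance, here the maximum mean discrepancy (MMD), between $P_{Z\mid S}$ and $P_Z$.

Ni and Huo (2026) avoid estimating conditional laws by penalizing $\mathrm{HSIC}(Z,S)$ with a weight $\lambda$, a method they call FRHSIC. They connect this penalty to the conditional criteria through the bound

$$
\mathbb E\big[\mathrm{MMD}^2(P_{Z\mid S},P_Z)\big]\le \vartheta_j^{-1}\,\mathrm{HSIC}(Z,S)+\rho_j^2. \tag{1.1}
$$

Here $\vartheta_j$ is the $j$th eigenvalue of the kernel operator on $S$, and the tail $\rho_j^2$ is the part of the left side lying outside the first $j$ eigenfunctions. The penalty controls only the first term. It is easy to construct a rapidly oscillating representation with a large tail, but training has no obvious reason to choose one. We ask whether it does: *do the minimizers of the HSIC-penalized objective become fair as $\lambda\to\infty$?*

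The answer depends on the kernel on $S$, even among characteristic kernels. Let $U,S$ be independent and uniform on $[0,1]$, with $X=(U,S)$ and $Y=\mathbf 1\{U\le S\}$. The rule $\mathbf 1\{U\le1/2\}$ is exactly fair, and its error $1/4$ is the least among fair rules. Our results give the following values for the objective (2.1) below.

| | HSIC | Error | GDP |
|---|---|---|---|
| No penalty | positive | $0$ | $1/4$ |
| Gaussian kernel, $\lambda\to\infty$ | $0$ | $1/4$ | $1-\log2\approx0.307$ |
| Laplace kernel, $\lambda\to\infty$ | $0$ | $1/4$ | $0$ |

The limits hold at every bandwidth. With the Gaussian kernel, the minimizer pays the full price of fairness and ends up less fair than the unpenalized classifier.

The cause is the treatment of ties. A fair rule may have to accept only part of a group of equally qualified individuals. The penalized optimum compares each individual's qualification with a threshold $t_\lambda(S)$, which is a kernel function plus a constant. It can split a tied group only where this threshold equals the tied value exactly. A nonconstant analytic threshold equals a given constant only on a null set, so whole groups are accepted and rejected in alternating bands of $S$. A threshold of finite smoothness can equal the tied value on a large set, and we prove that it does.

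### 1.1. Summary of Contributions

**An exact limit for analytic kernels.** We identify the largest gap $W$ compatible with vanishing HSIC and optimal fair accuracy (Proposition 3.3). For analytic kernels, either the gap converges to $W$ or it is eventually an exact multiple of $1/\lambda$ (Theorem 4.1). With noiseless labels it always converges to $W$.

**An exact limit for kernels of finite order.** For Laplace and half-integer Matérn kernels, only the rough part of the fair threshold contributes to the limit (Theorem 5.2). Adding any positive multiple of a Laplace kernel to a Gaussian kernel therefore repairs the example above. No single kernel works for all distributions (Proposition 5.4).

**Consequences for FRHSIC.** The Gaussian optimum has order $\log\lambda/\log\log\lambda$ bands and is stable under polynomially small errors in the objective (Theorem 6.1). Empirical minimizers inherit its gap (Corollary 6.2). The minibatch penalty produces bands even without ties (Theorem 6.3).

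## 2. Preliminaries and Existing Criteria

This section defines the objective and the fair rule against which its minimizers are compared.

### 2.1. Setup and the penalized objective

Let $Y\in\{0,1\}$, and call $M:=2\Pr(Y=1\mid X)-1$ the *margin*. Let $k_{\mathcal Z}$ on $\mathbb R^d$ and $k_{\mathcal S}$ on $\mathbb R$ be kernels with reproducing kernel Hilbert spaces $\mathcal F_{\mathcal Z}$ and $\mathcal F_{\mathcal S}$. Put $\phi(z):=k_{\mathcal Z}(z,\cdot)$ and $\Delta(s):=\mathbb E[\phi(Z)\mid S=s]-\mathbb E\phi(Z)$. Then

$$
\mathrm{MMD}(P_{Z\mid S=s},P_Z)=\|\Delta(s)\|,\qquad \mathrm{HSIC}(Z,S)=\big\|\mathbb E[\Delta(S)\otimes k_{\mathcal S}(S,\cdot)]\big\|^2 .
$$

The fairness criteria are $\mathrm{EIPM}:=\mathbb E\|\Delta(S)\|$ and, for a prediction $\widehat Y$, the gap $\Delta_{\rm GDP}:=\mathbb E\big|\mathbb E[\widehat Y\mid S]-\mathbb E\widehat Y\big|$.

An *encoder* produces $Z\in\mathbb R^d$ measurably from $X$ and independent noise. A *head* is a pair $f\in\mathcal F_{\mathcal Z}$, $f_0\in\mathbb R$ with $\|f\|\le1$ and $0\le f(Z)+f_0\le1$ almost surely. It predicts $\widehat Y=1$ with probability $f(Z)+f_0$. For $\lambda>0$, the population FRHSIC problem with misclassification loss is

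$$
\min_{\text{encoder, head}}\ \Pr(\widehat Y\ne Y)+\lambda\,\mathrm{HSIC}(Z,S). \tag{2.1}
$$

A *rule* is a measurable function $\pi(X)\in[0,1]$, read as an acceptance probability. Its risk, acceptance rates and conditional gap are

$$
R(\pi):=\mathbb EY-\mathbb E[M\pi],\quad r_\pi(s):=\mathbb E[\pi\mid S=s],\quad \bar r_\pi:=\mathbb E\pi,\quad u_\pi:=r_\pi-\bar r_\pi .
$$

A rule is *fair* if $u_\pi=0$. Let $R^*$ be the least risk of a fair rule.

**Assumption 2.1.** The following hold throughout.

1. $S$ is a coordinate of $X$ and has a Lebesgue density $p_S$.
2. Both kernels are bounded and continuous, and $k_{\mathcal S}$ is characteristic. There are points $z_0,z_1$ with $\|\phi(z_1)-\phi(z_0)\|=1$, as there are for every Gaussian $k_{\mathcal Z}$.
3. All fair rules of risk $R^*$ have the same acceptance rate $q$, and $0<q<1$.

Define $T:L^2(P_S)\to\mathcal F_{\mathcal S}$ by $Tu:=\mathbb E[u(S)k_{\mathcal S}(S,\cdot)]$, so that $\langle Tu,g\rangle=\mathbb E[u(S)g(S)]$. Call $u$ *centered* if $\mathbb Eu(S)=0$. Because $k_{\mathcal S}$ is characteristic, $T$ is injective on centered functions.

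### 2.2. The fair Bayes rule and its ties

The best fair rule accepts the top $q$-fraction of margins at each sensitive value. We call $\pi$ a *threshold rule at $t$* if, almost surely, $\pi=1$ on $\{M>t(S)\}$ and $\pi=0$ on $\{M<t(S)\}$.

**Lemma 2.2 (Fair threshold).** *There is a centered function $t^*:\mathbb R\to[-1,1]$ such that*

$$
a(s):=\Pr(M>t^*(s)\mid S=s)\ \le\ q\ \le\ \Pr(M\ge t^*(s)\mid S=s)=:b(s).
$$

*Let $\pi^*$ be a threshold rule at $t^*$ with $r_{\pi^*}\equiv q$. Then every rule $\pi$ satisfies*

$$
R(\pi)-R^*=\mathbb E\big[|M-t^*(S)|\,|\pi-\pi^*|\big]-\mathbb E[t^*(S)u_\pi(S)]. \tag{2.2}
$$

*Proof.* See Appendix A.1.

The *tie set* $D:=\{s:a(s)<q<b(s)\}$ consists of the values at which the fair rule splits an atom of the margin. On $D$ that atom is $t^*(s)$, so $t^*,a,b$ are uniquely determined there. Define

$$
w:=\frac{2(q-a)(b-q)}{b-a}\ \text{ on }D,\qquad w:=0\ \text{ off }D,\qquad W:=\mathbb Ew(S). \tag{2.3}
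$$

Thus $W>0$ exactly when $P_S(D)>0$.

## 3. The Regularization Path: Threshold Rules with a Fair Weak Limit

Problem (2.1) reduces to a convex problem over rules, and GDP and EIPM coincide at its minimizers. Put

$$
J_\lambda(\pi):=R(\pi)+\lambda\|Tu_\pi\|^2 .
$$

**Lemma 3.1 (Threshold form).** *$J_\lambda$ has a minimizer $\pi_\lambda$, and all minimizers have the same gap $u_\lambda$. A rule $\pi$ is a minimizer if and only if it is a threshold rule at $2\lambda\big(Tu_\pi-\mathbb E\,Tu_\pi(S)\big)$. Moreover, $R(\pi_\lambda)\le R^*$ and $\|Tu_\lambda\|^2\le1/\lambda$.*

**Proposition 3.2 (Reduction to rules).** *The minimum in (2.1) is attained and equals $\min J_\lambda$. For every minimizer, the rule $\mathbb E[\widehat Y\mid X]$ minimizes $J_\lambda$, and $\|\Delta(s)\|=|u_\lambda(s)|$ for $P_S$-almost every $s$. Hence*

$$
\mathrm{EIPM}=\Delta_{\rm GDP}=\mathbb E|u_\lambda(S)|=:\Delta_{\rm GDP}(\lambda).
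$$

*Proof.* Both statements are proved in Appendix A.2.

Write $r_\lambda$ and $\bar r_\lambda$ for the rates of $\pi_\lambda$, and $t_\lambda:=2\lambda(Tu_\lambda-\mathbb E\,Tu_\lambda(S))$ for its threshold. By the definitions of $a$ and $b$, any threshold rule $\pi$ at $t$ satisfies, $P_S$-almost everywhere,

$$
r_\pi\le a\ \text{ on }\{t>t^*\},\qquad r_\pi\ge b\ \text{ on }\{t<t^*\}. \tag{3.1}
$$

The next proposition converts this information into a limit for the gap.

**Proposition 3.3 (Largest gap compatible with vanishing HSIC).** *Let $\pi_n$ be rules with rates $r_n$, such that $\|Tu_{\pi_n}\|\to0$ and $\limsup R(\pi_n)\le R^*$. Then $R(\pi_n)\to R^*$ and $r_n\to q$ weakly in $L^2(P_S)$. For every Borel set $B$,*

$$
\limsup_n\int_B|r_n-q|\,dP_S\le\int_Bw\,dP_S .
$$

*If also $P_S(B\cap D\cap\{a<r_n<b\})\to0$, then*

$$
\int_B|r_n-q|\,dP_S\to\int_Bw\,dP_S,\qquad \int_B(r_n-q)^2\,dP_S\to\int_B(q-a)(b-q)\,dP_S .
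$$

*Proof.* See Appendix A.3.

By Lemma 3.1 the proposition applies along the path, so $\limsup\Delta_{\rm GDP}(\lambda)\le W$ for every kernel. In particular, the gap tends to zero if $M$ has no atoms given $S$. When there are ties, the kernel determines how much of $W$ remains.

## 4. Analytic Kernels: A Path That Attains the Largest Gap

An analytic kernel keeps all of $W$ unless the fair threshold is itself a kernel function on the tie set. Call $k_{\mathcal S}$ *analytic* if every function in $\mathcal F_{\mathcal S}$ is real analytic on $\mathbb R$. The Gaussian kernel $\exp(-(s-s')^2/2\sigma^2)$ and the inverse multiquadric kernel are analytic, since their spectral measures have exponential moments.

**Theorem 4.1 (Dichotomy for analytic kernels).** *If $k_{\mathcal S}$ is analytic, one of the following holds.*

1. *As $\lambda\to\infty$,*

$$
\Delta_{\rm GDP}(\lambda)\to W,\qquad \mathbb E\big[\mathrm{MMD}^2(P_{Z\mid S},P_Z)\big]\to\mathbb E\big[(q-a(S))(b(S)-q)\big].
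$$

2. *There is a bounded centered $v$ such that $u_\lambda=v/\lambda$ for all large $\lambda$, and $t^*=2(Tv-\mathbb E\,Tv(S))$ holds $P_S$-almost everywhere on $D$.*

*Proof.* See Appendix A.4.

**Corollary 4.2 (Discrete margins).** *If $k_{\mathcal S}$ is analytic and $M$ takes countably many values, none of them zero, then the first alternative holds.*

*Proof.* If $P_S(D)=0$, apply Proposition 3.3. Otherwise $t^*$ equals a nonzero constant on a subset of $D$ of positive measure. A centered analytic function cannot do so, which excludes the second alternative. ∎

**Interpretation.** Since $u_\lambda\to0$ weakly, its projection on any fixed number of eigenfunctions tends to zero. In the first alternative, therefore, the tail $\rho_j^2$ in (1.1) converges to $\mathbb E[(q-a)(b-q)]$ for every fixed $j$. Asymptotically, all of the remaining dependence lies in the tail.

**Example 4.3 (Noiseless labels).** Let $Y$ be a function of $X$, and put $p(s):=\Pr(Y=1\mid S=s)$. The best fair rule of rate $x$ has risk $\mathbb E|p(S)-x|$, so $q$ is the median of $p(S)$. We have $(a,b)=(p,1)$ where $p<q$, and $(a,b)=(0,p)$ where $p>q$.

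Suppose $p(S)$ is symmetric about $1/2$, and put $\delta:=|p(S)-1/2|$. The unpenalized gap is $\mathbb E\delta$, whereas

$$
\lim_{\lambda\to\infty}\Delta_{\rm GDP}(\lambda)=\mathbb E\,\frac{2\delta}{1+2\delta}\ \ge\ \mathbb E\delta .
$$

Small disparities are nearly doubled. Uniform $S$ with $p(s)=s$ gives the value $1-\log2$ of Section 1.

**Example 4.4 (From almost fair to almost maximally unfair).** Let $X=(U,S)$ be uniform on $[0,1]^2$, and fix $0<\varepsilon<1$. For $S\le\varepsilon$ let $Y=\mathbf 1\{U\le1/2\}$. For $S>\varepsilon$ let $M=\chi(S)$, where $0<\chi\le\varepsilon$ almost everywhere. The unpenalized gap is $\varepsilon(1-\varepsilon)$.

The best fair risk at rate $x$ is $\varepsilon|x-1/2|-x\int_\varepsilon^1\chi$ plus a constant, so $q=1/2$. The tie set is $(\varepsilon,1]$, with $a=0$ and $b=1$, and hence $W=(1-\varepsilon)/2$. For $\chi\equiv\varepsilon$, Corollary 4.2 shows that the path attains this value. No binary decision has a gap above $1/2$.

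**Example 4.5 (Logistic models).** Let $X=(U,S)$ with $U$ taking finitely many values, and let $M=\tanh(\alpha_U+\alpha'_US)$ with nonzero slopes. For the Gaussian kernel, $Tv$ has equal limits at $\pm\infty$, and these curves do not. By the argument of Corollary 4.2, the first alternative holds. The tie set has full measure if $\Pr(U\in A\mid S)\neq q$ almost surely for every set $A$.

## 5. Kernels of Finite Order: A Threshold That Meets the Ties Exactly

A kernel of finite smoothness removes the gap wherever the fair threshold is comparably smooth.

**Definition 5.1 (Order of a kernel).** A kernel $k_{\mathcal S}(s,s')=\varphi(s-s')$ has *order* $\beta\in\{1,2,\dots\}$ if, in the sense of distributions,

$$
(-1)^\beta\varphi^{(2\beta)}=\kappa\,\delta_0+\psi,
$$

where $\kappa>0$, $\delta_0$ is the unit point mass at zero, and $\psi$ is a bounded measurable function.

The Matérn kernel of smoothness $\beta-\frac12$ has order $\beta$. Indeed, $(1-\sigma^2\partial^2)^\beta\varphi$ is a positive multiple of $\delta_0$ for some $\sigma>0$, and the derivatives of $\varphi$ up to order $2\beta-2$ are bounded. The case $\beta=1$ is the Laplace kernel. Adding a Gaussian kernel does not change the order.

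Let $\Gamma_\beta$ be the class of functions $\gamma\in C^{2\beta-1}(\mathbb R)$ for which $\gamma^{(2\beta-1)}$ is locally absolutely continuous. The *smooth part* $D_\beta$ of the tie set is a countable union of sets $D\cap\{t^*=\gamma\}$, $\gamma\in\Gamma_\beta$, chosen to have maximal $P_S$-measure. It contains every set of this form up to a null set.

**Theorem 5.2 (Exact limit for kernels of finite order).** *Let $k_{\mathcal S}$ have order $\beta$. For $P_S$-almost every $s\in D_\beta$, we have $t_\lambda(s)=t^*(s)$ for all sufficiently large $\lambda$. Moreover,*

$$
\lim_{\lambda\to\infty}\Delta_{\rm GDP}(\lambda)=\mathbb E\big[w(S)\,\mathbf 1\{S\notin D_\beta\}\big].
$$

*Proof.* See Appendix A.5.

No regularity is required of $a$, $b$, $D$ or $p_S$. On $D$ the value $t^*(s)$ is an atom of the margin, so the following is immediate.

**Corollary 5.3 (Fairness of the path).** *Let $k_{\mathcal S}$ have order $\beta$. Suppose $M\in\{\gamma_1(S),\gamma_2(S),\dots\}$ almost surely, with each $\gamma_i\in\Gamma_\beta$. Then $\Delta_{\rm GDP}(\lambda)\to0$.*

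This covers noiseless labels, discrete margins and Example 4.5. Some condition on the ties is unavoidable.

**Proposition 5.4 (No kernel is always fair).** *For every bounded continuous characteristic $k_{\mathcal S}$ and every $\varepsilon\in(0,1)$, there is a distribution with unpenalized gap below $\varepsilon$ for which $\Delta_{\rm GDP}(\lambda)\to(1-\varepsilon)/2$.*

*Proof.* See Appendix A.6.

## 6. FRHSIC: Finite Samples, Minibatches and Smooth Losses

The Gaussian limit requires neither exact optimization nor a complicated encoder.

### 6.1. Band count and empirical minimizers

The optimum has few bands, and every near-minimizer is close to it. Put $L_\lambda:=\log\lambda/\log\log\lambda$. The *number of sign changes* of $u$ is the least degree of a monic polynomial $Q$, with all roots in $[0,1]$, such that $uQ\ge0$ or $uQ\le0$ holds $P_S$-almost everywhere.

**Theorem 6.1 (Bands and stability).** *Let $k_{\mathcal S}$ be Gaussian and $S\in[0,1]$. Let $M$ take finitely many values, none of them zero. As $\lambda\to\infty$, the following hold.*

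1. *For each value $c$ of $M$, the function $t_\lambda-c$ has at most $(1+o(1))L_\lambda$ zeros in $[0,1]$. In particular, $\pi_\lambda=\mathbf 1\{M>t_\lambda(S)\}$ almost surely.*
2. *If $W>0$, then $u_\lambda$ has at least $(1-o(1))L_\lambda$ sign changes.*
3. *For every $\alpha>0$,*

$$
\sup\big\{\mathbb E|\pi-\pi_\lambda|:\ J_\lambda(\pi)\le\min J_\lambda+\lambda^{-\alpha}\big\}\to0 .
$$

*Proof.* See Appendix A.7.

A binary decision is encoded by $Z=z_{\widehat Y}$. The biased empirical HSIC used by FRHSIC is then

$$
\widehat{\mathrm{HSIC}}_n=\big\|P_n[\widehat Y\,k_{\mathcal S}(S,\cdot)]-P_n[\widehat Y]\,P_n[k_{\mathcal S}(S,\cdot)]\big\|^2,
$$

where $P_n$ averages over $n$ independent observations.

**Corollary 6.2 (Empirical FRHSIC).** *Adopt the assumptions of Theorem 6.1. Let $\Pi_n$ be a pointwise measurable class of $\{0,1\}$-valued rules that contains $\pi_{\lambda_n}$ and has VC dimension $V_n\ge1$. Let $\widehat\pi_n$ minimize the empirical error plus $\lambda_n\widehat{\mathrm{HSIC}}_n$ over $\Pi_n$. Suppose $\lambda_n\to\infty$ and $\lambda_n^{1+\varepsilon}V_n/n\to0$ for some $\varepsilon>0$. Then, in probability, the population HSIC of $\widehat\pi_n$ tends to $0$ and its gap $\Delta_{\rm GDP}$ tends to $W$.*

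*Proof.* See Appendix A.8.

For example, let $M$ be a function of a categorical feature with finitely many levels. One may take $\lambda_n=n^c$ with any $0<c<1$, and the class of rules that accept at most $\log n$ intervals of $S$ in each category.

### 6.2. The minibatch penalty

Training on batches of size $m$ targets $\mathbb E\,\widehat{\mathrm{HSIC}}_m$. This differs from HSIC by $O(1/m)$, but its minimizer is far from independent. We fix the acceptance rate, as under a quota, to exclude constant decisions. Assumption 2.1(3) is not needed in the rest of this section.

**Theorem 6.3 (The minibatch penalty selects a function of $S$).** *Let $k_{\mathcal S}$ be Gaussian, $m\ge2$, and $q_0\in(0,1)\setminus\{1/2\}$. Let $\pi_{\lambda,m}$ minimize $R(\pi)+\lambda\,\mathbb E\,\widehat{\mathrm{HSIC}}_m$ subject to $\mathbb E\pi=q_0$. There is a set $A\subset\mathbb R$, depending only on $P_S,q_0,m$ and the bandwidth, such that*

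$$
\mathbb E\big|\pi_{\lambda,m}-\mathbf 1_A(S)\big|\to0\qquad(\lambda\to\infty).
$$

*The gap therefore tends to $2q_0(1-q_0)$, the largest value possible at rate $q_0$.*

*Proof.* See Appendix A.9.

### 6.3. Smooth losses

For smooth losses we do not obtain the limit of the gap, but analyticity still obstructs independence. Let $Z=h(X)$. Let $\ell(z,y)$ be the loss of a fixed head, continuously differentiable in $z$, with $\mathbb E|\ell(Z,Y)|<\infty$. Its conditional mean gradient is

$$
g(z,M):=\tfrac{1+M}2\nabla_z\ell(z,1)+\tfrac{1-M}2\nabla_z\ell(z,0).
$$

Call $h$ *stationary* if $\mathbb E\ell(Z,Y)+\lambda\,\mathrm{HSIC}(Z,S)$ has zero derivative in every bounded direction $\xi(X)$ supported where $|h|$ is at most some constant.

**Proposition 6.4 (Stationary encoders reveal the attribute).** *Let $k_{\mathcal Z}$ be Gaussian and $k_{\mathcal S}$ analytic, and let $M$ take countably many values. If $h$ is stationary, then $P_{Z,S}$ gives mass at least $\Pr(g(Z,M)\ne0)$ to a $P_Z\otimes P_S$-null set. If this probability is positive, the mutual information $I(Z;S)$ is infinite.*

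*Proof.* See Appendix A.10.

The probability equals one for cross-entropy with noiseless labels and a nonconstant linear head.

## 7. Related Work

**HSIC as a fairness penalty.** HSIC is due to Gretton et al. (2005). Pérez-Suay et al. (2017) and Li et al. (2022) used it in fair kernel regression. The closest work is Ni and Huo (2026), who prove (1.1) and uniform concentration over encoder classes. Our results are consistent with those theorems and evaluate, at the optimum, the tail that they leave free. For categorical attributes, a multiple of $\sqrt{\mathrm{HSIC}}$ bounds the parity gap (Shkabrii et al., 2026), so the present failure does not arise. Kong et al. (2025) and Petrulionyte et al. (2026) penalize conditional criteria directly.

**Optimal fair rules and limits of kernel criteria.** The threshold form of fair Bayes rules, including randomization at ties, is known for discrete attributes (Menon and Williamson, 2018; Zeng et al., 2022). Lemmas 2.2 and 3.1 adapt that argument. Liu and Ruan (2024) show that maximizing HSIC can miss relevant features. Simai et al. (2026) note that mutual information is not monotone in HSIC. Bellemare et al. (2017) show that minibatch bias can move the minimizer of a Wasserstein loss. We know of no earlier determination of the fairness of the HSIC path.

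**Techniques.** That deterministic rules can imitate randomized ones on an atomless space goes back to Dvoretzky et al. (1951). Deducing extreme-valued optimizers from a dual function with few zeros is classical in moment problems (Krein and Nudel'man, 1977) and in bang-bang control. Exact vanishing of solutions to higher-order problems with an absolute-value or sublinear term was studied by Berkovitz and Pollard (1967) and Bernis (1984). Lemma B.1 uses a weighted energy estimate in that tradition. Its form allows the sign condition to fail on a small set, which lets us apply it at almost every point of an arbitrary measurable tie set.

## 8. Discussion

**The choice of kernel.** All characteristic kernels define the same exact constraint and give the same limiting accuracy. They do not give the same limiting fairness. In the setting of Corollary 5.3, adding a Laplace component to the kernel on $S$ makes the path fair at the same order of computational cost.

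**Scope.** The exact limits concern the misclassification loss, fixed kernels, and encoders that can read $S$. They are asymptotic, and we report no experiments. They do not predict the behavior of a fixed network at a moderate $\lambda$.

**Open questions.** Theorem 5.2 relies on a local differential equation and leaves Matérn kernels of other smoothness undecided. For cross-entropy, Proposition 6.4 concerns singularity of the joint law, and the limit of the MMD-based EIPM remains unknown.

## Appendix A. Proofs

The set of rules is convex and weakly compact in $L^2(P_X)$. The maps $\pi\mapsto R(\pi)$ and $\pi\mapsto u_\pi$ are continuous and affine. We use these facts throughout.

### A.1. Proof of Lemma 2.2 (Fair threshold)

Define the measurable functions

$$
t^-(s):=\min\{t:\Pr(M>t\mid S=s)\le q\},\qquad t^+(s):=\max\{t:\Pr(M\ge t\mid S=s)\ge q\}.
$$

They satisfy $-1\le t^-\le t^+\le1$. At conditional rate $x$, the largest value of $\mathbb E[M\pi\mid S=s]$ is the integral $G_s(x)$ over $[0,x]$ of the decreasing conditional quantile function of $M$. The function $G_s$ is concave and $1$-Lipschitz. Its right and left derivatives at $q$ are $t^-(s)$ and $t^+(s)$.

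Since $q$ maximizes $\mathbb EG_S(x)$, dominated convergence gives $\mathbb Et^-(S)\le0\le\mathbb Et^+(S)$. Some convex combination $t^*$ of $t^-$ and $t^+$ is therefore centered, and it satisfies $a\le q\le b$. Randomizing on $\{M=t^*(S)\}$ produces $\pi^*$. For any rule $\pi$,

$$
R(\pi)-R(\pi^*)=\mathbb E[(M-t^*)(\pi^*-\pi)]+\mathbb E[t^*(q-r_\pi)].
$$

The first integrand equals $|M-t^*|\,|\pi-\pi^*|$. The second term equals $-\mathbb E[t^*u_\pi]$ because $t^*$ is centered. Taking $\pi$ fair shows that $R(\pi^*)=R^*$, and (2.2) follows. ∎

### A.2. Proofs of Lemma 3.1 and Proposition 3.2 (Threshold form and reduction)

The functional $J_\lambda$ is convex and continuous, so it has a minimizer. Strict convexity of the squared norm makes $Tu_\lambda$ unique, and hence $u_\lambda$. With $t=2\lambda(Tu_\pi-\mathbb E\,Tu_\pi(S))$, expanding the square gives

$$
J_\lambda(\pi')-J_\lambda(\pi)=\mathbb E[(t(S)-M)(\pi'-\pi)]+\lambda\|T(u_{\pi'}-u_\pi)\|^2. \tag{A.1}
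$$

So $\pi$ is optimal exactly when the linear term is nonnegative for every rule $\pi'$. This says that $\pi$ is a threshold rule at $t$. The remaining bounds of Lemma 3.1 follow from $J_\lambda(\pi_\lambda)\le J_\lambda(\pi^*)=R^*\le1$.

Now take any encoder and head. Put $\pi:=\mathbb E[\widehat Y\mid X]$ and $C:=\mathbb E[\Delta(S)\otimes k_{\mathcal S}(S,\cdot)]$. Then $\Pr(\widehat Y\ne Y)=R(\pi)$ and $\langle f,\Delta(s)\rangle=u_\pi(s)$. Hence $\langle C,f\otimes Tu_\pi\rangle=\|Tu_\pi\|^2$, and $\|f\|\le1$ gives

$$
0\le\|C-f\otimes Tu_\pi\|^2\le\mathrm{HSIC}(Z,S)-\|Tu_\pi\|^2. \tag{A.2}
$$

The objective (2.1) is therefore at least $J_\lambda(\pi)$.

Conversely, given $\pi$, let $Z=z_1$ with probability $\pi(X)$ and $Z=z_0$ otherwise. Take $f=\phi(z_1)-\phi(z_0)$ and $f_0=-f(z_0)$. Then $f(z_i)+f_0=i$ and $\Delta=u_\pi f$, so the objective equals $J_\lambda(\pi)$.

The two minima thus agree. At any minimizer of (2.1), the rule $\pi$ minimizes $J_\lambda$ and the right side of (A.2) vanishes. Each coordinate of $\Delta-u_\lambda f$ in a countable orthonormal basis is then a centered function annihilated by $T$. Hence $\Delta=u_\lambda f$ almost everywhere, and $|u_\lambda|=|\langle f,\Delta\rangle|\le\|\Delta\|\le|u_\lambda|$. ∎

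### A.3. Proof of Proposition 3.3 (Largest gap)

**Step 1: Weak convergence.** Every weak cluster point of $u_{\pi_n}$ is centered and annihilated by $T$, so $u_{\pi_n}\to0$ weakly. Every weak cluster point of $\pi_n$ is therefore a fair rule of risk $R^*$. Assumption 2.1(3) gives $\bar r_{\pi_n}\to q$, and so $r_n\to q$ weakly.

**Step 2: Confinement to $[a,b]$.** By (2.2), $R(\pi_n)\to R^*$ and $\mathbb E[|M-t^*|\,|\pi_n-\pi^*|]\to0$. For every $\eta>0$,

$$
\mathbb E\big[\mathbf 1\{M\ne t^*\}|\pi_n-\pi^*|\big]\le\Pr(0<|M-t^*|\le\eta)+\eta^{-1}\mathbb E\big[|M-t^*|\,|\pi_n-\pi^*|\big].
$$

Hence the left side tends to zero. The rule that equals $\pi_n$ on $\{M=t^*\}$ and $\pi^*$ elsewhere has conditional rate in $[a,b]$. Consequently the clipping $\tilde r_n$ of $r_n$ to $[a,b]$ satisfies $\mathbb E|r_n-\tilde r_n|\to0$. In particular, $\tilde r_n\to q$ weakly.

**Step 3: The chord bound.** On $D$ put $\theta:=(a+b-2q)/(b-a)$. Off $D$ put $\theta:=1$ if $q=a$ and $\theta:=-1$ otherwise. Then $|\theta|\le1$, and convexity gives

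$$
|x-q|\le w+\theta(x-q)\qquad\text{for }x\in[a,b].
$$

Equality holds off $D$, and it holds on $D$ when $x\in\{a,b\}$. Substitute $x=\tilde r_n$ and integrate over $B$. The linear term tends to zero by weak convergence, which proves both claims about $|r_n-q|$.

For the squares, use on $B\cap D$ the identity

$$
(x-q)^2=(q-a)(b-q)+(a+b-2q)(x-q)-(x-a)(b-x).
$$

Its last term vanishes at $x\in\{a,b\}$. Off $D$ we have $(q-a)(b-q)=0$, and $r_n\to q$ in $L^1$ there by the first claim. ∎

### A.4. Proof of Theorem 4.1 (Dichotomy for analytic kernels)

Let $N_\lambda:=D\cap\{t_\lambda=t^*\}$. By (3.1), it contains $D\cap\{a<r_\lambda<b\}$ up to a null set. If $P_S(N_\lambda)\to0$, the first alternative follows from Propositions 3.2 and 3.3, since $\bar r_\lambda\to q$.

Otherwise $P_S(N_{\lambda_n})\ge\varepsilon>0$ along some sequence $\lambda_n\uparrow\infty$. Distinct analytic functions agree only on a null set, so distinct thresholds have essentially disjoint sets $N_{\lambda_n}$. The sequence thus contains at most $1/\varepsilon$ distinct thresholds. Pass to a subsequence on which $t_{\lambda_n}=t$ is fixed.

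Put $v:=\lambda_1u_{\lambda_1}$. The function $e:=\lambda_nu_{\lambda_n}-v$ is centered and $Te$ is constant. Hence $\|Te\|^2=\mathbb E[e(S)\,Te(S)]=0$, and $u_{\lambda_n}=v/\lambda_n$.

The threshold rules at $t$ form a closed convex set. A weak cluster point $\pi_\infty$ of $\pi_{\lambda_n}$ is therefore a threshold rule at $t$ with constant rate $q$. On $D$ we have $a<q<b$, so (3.1) forces $t^*=t=2(Tv-\mathbb E\,Tv(S))$ almost everywhere on $D$.

For any $\lambda\ge\lambda_1$, the rule

$$
\frac{\lambda_1}\lambda\,\pi_{\lambda_1}+\Big(1-\frac{\lambda_1}\lambda\Big)\pi_\infty
$$

is a threshold rule at $t$ with gap $v/\lambda$. It is optimal by Lemma 3.1, so $u_\lambda=v/\lambda$. ∎

### A.5. Proof of Theorem 5.2 (Exact limit for kernels of finite order)

**Step 1: The rough part.** Since $Tu=\varphi*(up_S)$, Definition 5.1 gives

$$
(-1)^\beta(Tu)^{(2\beta)}=\kappa\,up_S+\psi*(up_S). \tag{A.3}
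$$

The right side is locally integrable, so $t_\lambda\in\Gamma_\beta$. Thus $\{t_\lambda=t^*\}$ meets $D\setminus D_\beta$ in a null set. By (3.1) and Proposition 3.3,

$$
\int_{\mathbb R\setminus D_\beta}|r_\lambda-q|\,dP_S\to\int_{\mathbb R\setminus D_\beta}w\,dP_S .
$$

Up to a null set, $D_\beta$ is a countable union of bounded Borel sets $B\subset D\cap\{t^*=\gamma\}\cap\{p_S>0\}$ with $\gamma\in\Gamma_\beta$. Fix one such $B$. It suffices to prove the eventual equality of the thresholds almost everywhere on $B$, and that $\int_B|r_\lambda-q|\,dP_S\to0$.

**Step 2: A differential inequality.** Put $v_\lambda:=(t_\lambda-\gamma)/(2\kappa\lambda)$. Since $\|Tu_\lambda\|\to0$ and the kernel is bounded, $v_\lambda\to0$ locally uniformly. By (A.3),

$$
(-1)^\beta v_\lambda^{(2\beta)}=(r_\lambda-q)p_S+e_\lambda, \tag{A.4}
$$

where

$$
e_\lambda:=(q-\bar r_\lambda)p_S+\frac{\psi*(u_\lambda p_S)}\kappa-\frac{(-1)^\beta\gamma^{(2\beta)}}{2\kappa\lambda}.
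$$

The functions $\psi*(u_\lambda p_S)(s)=\mathbb E[\psi(s-S)u_\lambda(S)]$ tend to zero pointwise by weak convergence. They are equicontinuous, because $|u_\lambda|\le1$ and $\mathbb E|\psi(s-S)-\psi(s'-S)|\to0$ as $s'\to s$. The last limit holds because $\psi$ is bounded, translation is continuous in $L^1_{\rm loc}$, and $S$ has a density. These functions therefore tend to zero locally uniformly. On each compact interval we obtain

$$
|e_\lambda|\le o(1)\,F,\qquad F:=1+p_S+|\gamma^{(2\beta)}|. \tag{A.5}
$$

Define $\omega:=\min\{q-a,b-q\}\,p_S$ on $B$ and $\omega:=-p_S$ off $B$. Then $v_\lambda(r_\lambda-q)p_S\le-\omega|v_\lambda|$ Lebesgue-almost everywhere. On $B$ this is (3.1), and off $B$ it follows from $|r_\lambda-q|\le1$. Therefore

$$
(-1)^\beta v_\lambda v_\lambda^{(2\beta)}\le(|e_\lambda|-\omega)\,|v_\lambda|. \tag{A.6}
$$

**Step 3: Exact contact at Lebesgue points.** Let $s_0\in B$ be a Lebesgue point of $\omega$ and $F$, and put $\omega_0:=\omega(s_0)>0$. For $\rho>0$ and $x\in[-2,2]$, define

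$$
V_\rho(x):=\frac{v_\lambda(s_0+\rho x)}{\omega_0\,\rho^{2\beta}},\qquad \epsilon_\rho(x):=\frac{|e_\lambda(s_0+\rho x)|+|\omega(s_0+\rho x)-\omega_0|}{\omega_0}.
$$

By (A.6), $(-1)^\beta V_\rho V_\rho^{(2\beta)}\le(\epsilon_\rho-1)|V_\rho|$.

Let $\delta$ be the constant of Lemma B.1. Choose $\rho_0$ so that, for all $\rho\le\rho_0$,

$$
\int_{-2}^2|\omega(s_0+\rho x)-\omega_0|\,dx\le\frac{\delta\omega_0}2,\qquad \int_{-2}^2F(s_0+\rho x)\,dx\le4F(s_0)+1 .
$$

For all large $\lambda$, (A.5) gives $\int_{-2}^2\epsilon_\rho\le\delta$ simultaneously for all $\rho\le\rho_0$. For all large $\lambda$ we also have $|V_{\rho_0}|\le4^\beta\delta$ on $[-2,2]$.

Fix such a $\lambda$. Lemma B.1 gives $|V_{\rho_0}|\le\delta$ on $[-1,1]$. Since $V_{\rho_0/2}(x)=4^\beta V_{\rho_0}(x/2)$, the lemma applies again at scale $\rho_0/2$. By induction,

$$
|v_\lambda(s_0)|\le\omega_0\,\delta\,(2^{-j}\rho_0)^{2\beta}\qquad\text{for all }j\ge0 .
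$$

Thus $v_\lambda(s_0)=0$, that is, $t_\lambda(s_0)=t^*(s_0)$.

**Step 4: The rate on the contact set.** Step 3 and dominated convergence give $P_S(B\cap\{v_\lambda\ne0\})\to0$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this $2\beta$ times shows that $v_\lambda^{(2\beta)}=0$ almost everywhere on $\{v_\lambda=0\}$. By (A.4) and (A.5),

$$
\int_B|r_\lambda-q|\,dP_S\le P_S(B\cap\{v_\lambda\ne0\})+\int_B|e_\lambda|\,ds\to0 .\qquad∎
$$

### A.6. Proof of Proposition 5.4 (No kernel is always fair)

Let $\varpi$ be the modulus of continuity of $s\mapsto k_{\mathcal S}(s,\cdot)$ on $[0,1]$. Choose integers $1\le n_1<n_2<\cdots$ with $3^j\varpi(2^{-n_j})\to0$. In Example 4.4 take

$$
\chi(s):=\varepsilon\sum_{j\ge1}3^{-j}d_{n_j}(s),
$$

where $d_n(s)$ is the $n$th binary digit of $s$. Then $t^*=\chi$ on $D$.

Suppose $t_\lambda=\chi$ on a set $E$ of positive measure. The set $E$ occupies more than half of some dyadic interval. For large $j$, flipping digit $n_j$ is a measure-preserving map of that interval, so $E$ contains two points that differ only in this digit. At these points,

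$$
\varepsilon3^{-j}=|t_\lambda(s)-t_\lambda(s')|\le2\lambda\|Tu_\lambda\|\,\varpi(2^{-n_j}),
$$

which fails for large $j$. Hence $D\cap\{t_\lambda=t^*\}$ is null for every $\lambda$. By (3.1) and Proposition 3.3, the gap tends to $W=(1-\varepsilon)/2$. ∎

### A.7. Proof of Theorem 6.1 (Bands and stability)

**Step 1: Zeros of the threshold.** For the Gaussian kernel, the reproducing property gives

$$
|g^{(N)}|\le\|g\|\,\sigma^{-N}\sqrt{(2N-1)!!}\le\|g\|\,(\sqrt2/\sigma)^N\sqrt{N!}\qquad(g\in\mathcal F_{\mathcal S}).
$$

Also $\|2\lambda Tu_\lambda\|\le2\sqrt\lambda$. The error on $[0,1]$ of Lagrange interpolation of $t_\lambda-c$ at any $N$ distinct nodes in $[0,1]$ is therefore at most

$$
\varrho:=2\sqrt\lambda\,(\sqrt2/\sigma)^N/\sqrt{N!}.
$$

Fix $\varepsilon>0$ and take $N=\lceil(1+\varepsilon)L_\lambda\rceil$. Then $\log N!\sim(1+\varepsilon)\log\lambda$, so $\varrho\to0$.

The centered continuous function $t_\lambda$ vanishes at some $s_\lambda\in[0,1]$. If $t_\lambda-c$ had $N$ zeros, interpolating at them and evaluating at $s_\lambda$ would give $|c|\le\varrho$. This is impossible for large $\lambda$, which proves part 1.

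**Step 2: Stability.** Suppose the set $\{s\in[0,1]:|t_\lambda(s)-c|\le\lambda^{-\alpha/2}\}$ has Lebesgue measure at least $\eta\in(0,1)$. It then contains $N$ nodes with consecutive gaps at least $\eta/N$. On $[0,1]$, the absolute values of their Lagrange basis polynomials sum to at most

$$
\sum_{i=1}^N\frac{(N/\eta)^{N-1}}{(i-1)!\,(N-i)!}\le(2e/\eta)^N=\lambda^{o(1)}.
$$

Evaluating at $s_\lambda$ gives $|c|\le\lambda^{-\alpha/2+o(1)}+\varrho$, which fails for large $\lambda$. Since $\eta$ is arbitrary and $S$ has a density, $\Pr(|M-t_\lambda(S)|\le\lambda^{-\alpha/2})\to0$.

By (A.1), $J_\lambda(\pi)-\min J_\lambda\ge\mathbb E[|M-t_\lambda|\,|\pi-\pi_\lambda|]$. Every rule in part 3 thus satisfies

$$
\mathbb E|\pi-\pi_\lambda|\le\lambda^{-\alpha/2}+\Pr\big(|M-t_\lambda(S)|\le\lambda^{-\alpha/2}\big)\to0 .
$$

**Step 3: Sign changes.** Now let $N$ be the number of sign changes of $u_\lambda$, assumed finite, and let $Q$ be the corresponding polynomial. The functions $e^{-s^2/2\sigma^2}s^j/(\sigma^j\sqrt{j!})$ have unit norm in $\mathcal F_{\mathcal S}$. The coefficients of $Q$ are bounded by $\binom Nj$, so $g:=e^{-s^2/2\sigma^2}Q$ satisfies

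$$
\mathbb E|u_\lambda g|=|\langle Tu_\lambda,g\rangle|\le\lambda^{-1/2}(1+\sigma)^N\sqrt{N!}.
$$

By Pólya's inequality (Pólya, 1928), the set $\{s\in\mathbb R:|Q(s)|<y^N\}$ has Lebesgue measure at most $4y$ for every monic $Q$ of degree $N$. Fix $y>0$ so that every set of Lebesgue measure at most $4y$ has $P_S$-measure at most $W/4$. Corollary 4.2 gives $\mathbb E|u_\lambda|\ge3W/4$ for large $\lambda$, and hence

$$
\mathbb E|u_\lambda g|\ge e^{-1/2\sigma^2}\,y^N\,W/2 .
$$

The two bounds give $\log\lambda\le\log N!+O(N+1)$. Therefore $N\ge(1-o(1))L_\lambda$. ∎

### A.8. Proof of Corollary 6.2 (Empirical FRHSIC)

For a fixed function $g$ with $|g|\le1$, the VC maximal inequality states that

$$
\mathbb E\sup_{\pi\in\Pi_n}|(P_n-P)[\pi g]|^2\le CV_n/n,
$$

with $C$ universal (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Let $\Lambda$ be the spectral probability measure of the Gaussian kernel. Then

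$$
\big\|(P_n-P)[\pi\,k_{\mathcal S}(S,\cdot)]\big\|^2=\int\big|(P_n-P)[\pi e^{i\xi S}]\big|^2\,d\Lambda(\xi).
$$

Apply the maximal inequality with $g=\cos\xi S$, $\sin\xi S$, $1$ and $1-2Y$, and also to the single rule $\pi\equiv1$. With $\widehat R$ the empirical error, this yields

$$
\delta_n:=\sup_{\pi\in\Pi_n}\Big(|\widehat R(\pi)-R(\pi)|+\big|\widehat{\mathrm{HSIC}}_n^{1/2}-\|Tu_\pi\|\big|\Big)=O_P\big(\sqrt{V_n/n}\big).
$$

Thus $\eta_n:=\sqrt{\lambda_n}\,\delta_n=o_P(\lambda_n^{-\varepsilon/2})$.

Let $\widehat J$ be the empirical objective, and work on the event $\eta_n\le1\le\lambda_n$. Since $\lambda_n\|Tu_{\lambda_n}\|^2\le1$,

$$
\widehat J(\widehat\pi_n)\le\widehat J(\pi_{\lambda_n})\le\min J_{\lambda_n}+4\eta_n\le5 .
$$

Hence $\lambda_n\widehat{\mathrm{HSIC}}_n\le5$ at $\widehat\pi_n$, and

$$
J_{\lambda_n}(\widehat\pi_n)\le\widehat J(\widehat\pi_n)+7\eta_n\le\min J_{\lambda_n}+11\eta_n .
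$$

The population HSIC is therefore $O_P(1/\lambda_n)$. Theorem 6.1(3) with $\alpha=\varepsilon/2$ shows that $\|\widehat\pi_n-\pi_{\lambda_n}\|_{L^1(P_X)}\to0$ in probability. The gap is $2$-Lipschitz in this norm, so Corollary 4.2 completes the proof. ∎

### A.9. Proof of Theorem 6.3 (The minibatch penalty)

**Step 1: The expected penalty.** For centered real variables $\xi,\zeta$, the unbiased sample covariance $\hat c$ of $m$ independent copies has second moment

$$
\mathbb E\hat c^{\,2}=\frac{m^2-2m+2}{m(m-1)}(\mathbb E\xi\zeta)^2+\frac{\mathbb E\xi^2\zeta^2}m+\frac{\mathbb E\xi^2\,\mathbb E\zeta^2}{m(m-1)}.
$$

Take $\xi=\widehat Y-q_0$, and sum over the coordinates $\zeta$ of $k_{\mathcal S}(S,\cdot)-T1$ in an orthonormal basis. The left side sums to $(m/(m-1))^2\,\mathbb E\,\widehat{\mathrm{HSIC}}_m$. We have

$$
\xi^2=q_0(1-q_0)+(1-2q_0)\xi,\qquad \|k_{\mathcal S}(S,\cdot)-T1\|^2=1-2(T1)(S)+\|T1\|^2 .
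$$

The middle term thus sums to $-\frac2m(1-2q_0)\langle Tu_\pi,T1\rangle$ plus a constant, and the last term is constant. Completing the square gives

$$
\mathbb E\,\widehat{\mathrm{HSIC}}_m=c_1\|T(u_\pi-\tau)\|^2+c_2,\qquad \tau:=\frac{(1-2q_0)(m-1)}{m^2-2m+2}\ne0,
$$

where $c_1>0$ and $c_2$ do not depend on $\pi$.

**Step 2: Its minimizer.** Consider $\Phi(r):=\|T(r-q_0-\tau)\|^2$ on the set of functions $0\le r\le1$ with $\mathbb Er(S)=q_0$. Since $T$ is injective on centered functions, $\Phi$ has a unique minimizer $r_\infty$.

The function $g:=T(r_\infty-q_0-\tau)$ is analytic and vanishes at infinity. Its Lebesgue integral is $-\tau\sigma\sqrt{2\pi}\ne0$. So $g$ is not constant, and its level sets are null. By first-order optimality, $r_\infty$ minimizes $\mathbb E[g(S)r(S)]$ over the same feasible set. Hence $r_\infty=\mathbf 1_A$, where $A$ is a sublevel set of $g$ of probability $q_0$.

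**Step 3: Convergence.** Comparison with the rule $\mathbf 1_A(S)$ shows that the rate $r$ of $\pi_{\lambda,m}$ satisfies $\Phi(r)\le\Phi(\mathbf 1_A)+1/(c_1\lambda)$. Weak lower semicontinuity and uniqueness give $r\to\mathbf 1_A$ weakly. Finally,

$$
\mathbb E|\pi_{\lambda,m}-\mathbf 1_A(S)|=\int_A(1-r)\,dP_S+\int_{\mathbb R\setminus A}r\,dP_S\to0 .\qquad∎
$$

### A.10. Proof of Proposition 6.4 (Stationary encoders)

Put $C:=\mathbb E[\phi(Z)\otimes(k_{\mathcal S}(S,\cdot)-T1)]$, so that $\mathrm{HSIC}=\|C\|^2$. Define

$$
G(z,s):=\nabla_z\big\langle C,\ \phi(z)\otimes(k_{\mathcal S}(s,\cdot)-T1)\big\rangle .
$$

The Gaussian feature map has bounded derivatives. The derivative of the objective in direction $\xi$ is therefore $\mathbb E[\xi\cdot(g(Z,M)+2\lambda G(Z,S))]$. Since $Z,M,S$ are functions of $X$, stationarity gives $g(Z,M)+2\lambda G(Z,S)=0$ almost surely.

For fixed $z$, the coordinates of $G(z,\cdot)$ are analytic and centered. So $G(z,\cdot)$ equals any given nonzero vector only on a null set. By Fubini's theorem, the countable union

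$$
\bigcup_c\big\{(z,s):\ 2\lambda G(z,s)=-g(z,c)\ne0\big\}
$$

over the values $c$ of $M$ is $P_Z\otimes P_S$-null. It contains $(Z,S)$ almost surely on $\{g(Z,M)\ne0\}$. ∎

## Appendix B. A Technical Lemma

**Lemma B.1 (Decay across one scale).** *For each integer $\beta\ge1$ there is $\delta>0$ with the following property. Let $V\in C^{2\beta-1}[-2,2]$ have $V^{(2\beta-1)}$ absolutely continuous, and let $\epsilon\ge0$ be measurable. Suppose*

$$
|V|\le4^\beta\delta,\qquad \int_{-2}^2\epsilon\le\delta,\qquad (-1)^\beta VV^{(2\beta)}\le(\epsilon-1)|V|\ \text{ almost everywhere}.
$$

*Then $|V|\le\delta$ on $[-1,1]$.*

*Proof.* The constants $C,c>0$ below depend only on $\beta$. Put $\zeta(x):=4-x^2$ and $A_j:=\|\zeta^jV^{(j)}\|_{L^2(-2,2)}$. For $1\le j<\beta$, integration by parts gives

$$
A_j^2=-\int V^{(j-1)}\big(\zeta^{2j}V^{(j)}\big)'\le A_{j-1}A_{j+1}+CA_{j-1}A_j .
$$

Hence $A_j\le\eta A_{j+1}+C_\eta A_{j-1}$ for every $\eta>0$. Induction on $j$, absorbing the term in $A_j$ at each step, gives $A_j\le\eta A_{j+1}+C_\eta A_0$ with a new $C_\eta$. Therefore, for every $\eta>0$,

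$$
\sum_{j<\beta}A_j\le\eta A_\beta+C_\eta A_0 . \tag{B.1}
$$

Next integrate by parts $\beta$ times; the boundary terms vanish. Leibniz's rule, the bound $|(\zeta^{2\beta})^{(\beta-j)}|\le C\zeta^{\beta+j}$ and (B.1) give

$$
\int\zeta^{2\beta}(-1)^\beta VV^{(2\beta)}=\int(\zeta^{2\beta}V)^{(\beta)}V^{(\beta)}\ge A_\beta^2-CA_\beta\sum_{j<\beta}A_j\ge\tfrac12A_\beta^2-CA_0^2 .
$$

By the hypotheses, the left side is at most $C\delta^2-\int\zeta^{2\beta}|V|$, and $A_0\le C\delta$. Thus

$$
\tfrac12A_\beta^2+\int\zeta^{2\beta}|V|\le C\delta^2 .
$$

Since $\zeta\ge3$ on $[-1,1]$, this bound and (B.1) yield

$$
\|V'\|_{L^2(-1,1)}\le C\delta,\qquad \|V\|_{L^1(-1,1)}\le C\delta^2 .
$$

Suppose $|V(x_0)|>\delta$ for some $x_0\in[-1,1]$. The first bound gives $|V(x)-V(x_0)|\le C\delta|x-x_0|^{1/2}$, so $|V|\ge\delta/2$ on a subinterval of $[-1,1]$ of length $c$. The second bound then gives $c\delta/2\le C\delta^2$, which is false for small $\delta$. ∎
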